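\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\noindent {\bf\large Feller's law of large numbers for pairs of random walks}

\vskip 0.3cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract}~~Let $S_n$ and $T_n$ be random walks on the real line whose step laws $\mu$ and $\nu$ are symmetric and otherwise arbitrary. Let $b_n>0$ be such that $b_n/n^{1/p}$ is nondecreasing for some $0<p<2$. Write $h_r(\mu,\nu)$ for the infimum of the Hellinger distances between $\nu$ and the laws obtained from $\mu$ by moving each point by at most $r$. We show that if $\sum_n h_{b_n}^2(\mu,\nu)<\infty$, then the walks can be coupled so that $(S_n-T_n)/b_n\to0$ almost surely, and that otherwise $\limsup_n|S_n-T_n|/b_n=\infty$ almost surely under every coupling. The corresponding weak law holds if and only if $nh_{b_n}^2(\mu,\nu)\to0$. For $\nu=\delta_0$ these are Feller's laws of large numbers for symmetric summands. Without symmetry, convergence of the series gives the error $o(b_n\log n)$ after centering, and the factor $\log n$ is optimal for $b_n=n^{1/p}$. For these norming sequences, the criterion for symmetric walks fails in every Banach space of dimension at least two. The main tool is a maximal inequality which trades Hellinger distance against uniform distance between paths.

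\vskip 0.3cm

\noindent {\bf Running Head}: Pairs of random walks

\section{Introduction and the main results}

Let $\mu$ and $\nu$ be probability laws on a real separable Banach space $(\mathbf B,\|\cdot\|)$. When no space is mentioned, $\mathbf B=\RR$. A {\it coupling} of the two random walks consists of an independent and identically distributed (i.i.d.) sequence $\{X_n;~n\ge1\}$ with law $\mu$ and an i.i.d.\ sequence $\{Y_n;~n\ge1\}$ with law $\nu$, defined on one probability space. Their joint distribution is unrestricted. Put $S_n=\sum_{i=1}^nX_i$ and $T_n=\sum_{i=1}^nY_i$, and let $X$ and $Y$ have laws $\mu$ and $\nu$. We consider positive norming constants such that
\begin{equation}\label{b}
\{b_n/n^{1/p};~n\ge1\}\ \mbox{ is nondecreasing for some }p\in(0,2).
\end{equation}
For symmetric summands, Feller's strong law of large numbers (SLLN) takes the following form.

\vskip 0.3cm

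\noindent {\bf Theorem A}~(Feller (1946); see Corollary 1.4 of Li and Liang (2015)). {\it Assume \eqref{b} and let $X$ be symmetric. If $\sum_n\PP(|X|>b_n)<\infty$, then $S_n/b_n\to0$ almost surely (a.s.). Otherwise $\limsup_n|S_n|/b_n=\infty$ a.s.}

\vskip 0.3cm

The weak law of large numbers (WLLN) is governed by the condition $n\PP(|X|>b_n)\to0$. Li and Liang (2015) proved comparison theorems for both laws in Banach spaces. The strong one, which also appears in Li, Liang, and Rosalsky (2017), reads as follows.

\vskip 0.3cm

\noindent {\bf Theorem B}~(Li and Liang (2015)). {\it Let $0<a_n\uparrow\infty$ and let $b_n/a_n$ be positive and nondecreasing. Suppose that, for symmetric $\mathbf B$-valued $X$, the relation $S_n/a_n\to0$ a.s.\ is equivalent to $\sum_n\PP(\|X\|>a_n)<\infty$. Then, for any $\mathbf B$-valued $X$, the upper limit of $\|S_n-n\EE(XI\{\|X\|\le b_n\})\|/b_n$ is a.s.\ zero if $\sum_n\PP(\|X\|>b_n)<\infty$, and a.s.\ infinite otherwise.}

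\vskip 0.3cm

Theorem B is proved by comparing the walk with a second walk whose steps have been moved radially. This suggests a general question. Given two step laws, when do their walks have the same almost sure behavior on the scale $b_n$, in the sense that $S_n-T_n=o(b_n)$ a.s.\ under some coupling? Theorem A is the case $\nu=\delta_0$. The question is most interesting when both walks are much larger than $b_n$.

Strong approximation theory treats special laws $\nu$. The Gaussian case, with errors $o(n^{1/p})$ for $p>2$, was settled by Koml\'os, Major, and Tusn\'ady (1976) and Major (1976). For symmetric stable $\nu$ and symmetric $\mu$ in its domain of normal attraction, Stout (1979) gave sufficient conditions for the error $o(n^{1/p})$ with $p<2$. Gonz\'alez C\'azares, Kramer-Bang, and Mijatovi\'c (2024) coupled general L\'evy processes by thinning or monotonically matching their jumps, and obtained Wasserstein bounds. We know of no earlier necessary and sufficient condition for a general pair of step laws. The one found here combines Theorem A with another classical dichotomy. Define the Hellinger distance $H$ by
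\[
H^2(P,Q)=\frac12\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2=1-\int\sqrt{dP\,dQ}.
\]

\noindent {\bf Theorem C}~(Kakutani (1948)). {\it Let $P_n$ and $Q_n$ be equivalent probability measures for each $n$. Their infinite products are equivalent if $\sum_nH^2(P_n,Q_n)<\infty$, and singular otherwise.}

\vskip 0.3cm

Call two laws on $\mathbf B$ {\it $r$-close} if they are the laws of random variables $U$ and $V$ with $\|U-V\|\le r$ a.s. Set
\begin{equation}\label{h}
h_r(\mu,\nu)=\inf\{H(\mu',\nu);~\mu'\mbox{ is $r$-close to }\mu\},\qquad r\ge0.
\end{equation}
This is nonincreasing in $r$. It resembles the Prokhorov distance, with total variation replaced by $H$. A different combination of transport and Hellinger distance was studied by Liero, Mielke, and Savar\'e (2018). Our main results are Theorems 1.1 and 1.2, which require no moments, no regularity of the tails, and no limit distribution.

\begin{theorem}
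{\rm (WLLN for pairs).} Let $\mu$ and $\nu$ be symmetric laws on $\RR$ and assume \eqref{b}. Let $\pi_n(t)$ be the infimum, over all couplings, of $\PP(\max_{k\le n}|S_k-T_k|>tb_n)$.

{\bf (i)} If $nh_{b_n}^2(\mu,\nu)\to0$, then $\pi_n(t)\to0$ for all $t>0$.

{\bf (ii)} Otherwise $\limsup_n\pi_n(t)>0$ for all $t>0$.
\end{theorem}

\begin{theorem}
{\rm (SLLN for pairs).} Let $\mu$ and $\nu$ be symmetric laws on $\RR$ and assume \eqref{b}.

{\bf (i)} If
\begin{equation}\label{series}
\sum_{n=1}^\infty h_{b_n}^2(\mu,\nu)<\infty,
\end{equation}
then there is a coupling such that $(S_n-T_n)/b_n\to0$ a.s.

{\bf (ii)} If \eqref{series} fails, then $\limsup_n|S_n-T_n|/b_n=\infty$ a.s.\ under every coupling.
\end{theorem}

\begin{remark}
Since $h_r^2(\mu,\delta_0)=1-\sqrt{\PP(|X|\le r)}$ lies between $\frac12\PP(|X|>r)$ and $\PP(|X|>r)$, Theorem 1.2 contains Theorem A. The value $p=2$ cannot be admitted in \eqref{b}, as is seen from simple random walk with $\nu=\delta_0$ and $b_n=\sqrt n$.
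\end{remark}

The next two theorems show what happens when symmetry is dropped and when the dimension is raised.

\begin{theorem}
Let $\mu$ and $\nu$ be arbitrary laws on $\RR$ and assume \eqref{b}.

{\bf (i)} If \eqref{series} holds, then there are a coupling and constants $c_n$ such that
\[
\frac{S_n-T_n-c_n}{b_n\log n}\to0\quad\mbox{a.s.}
\]

{\bf (ii)} If \eqref{series} fails, then $\limsup_n|S_n-T_n-c_n|/b_n=\infty$ a.s.\ for every coupling and all constants $c_n$.

{\bf (iii)} Let $b_n=n^{1/p}$ with $0<p<2$, and let $1\le\ell_n=o(\log n)$. There are laws $\mu,\nu$ on $[0,\infty)$ which satisfy \eqref{series} and for which $\limsup_n|S_n-T_n-c_n|/(b_n\ell_n)=\infty$ a.s.\ for every coupling and all constants $c_n$.
\end{theorem}

\begin{theorem}
Let $\dim\mathbf B\ge2$ and let $b_n=n^{1/p}$ with $0<p<2$. There are symmetric laws $\mu,\nu$ on $\mathbf B$ which satisfy \eqref{series} and for which $\limsup_n\|S_n-T_n\|/b_n=\infty$ a.s.\ under every coupling.
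\end{theorem}

For one walk and $1\le p<2$, the SLLN with $b_n=n^{1/p}$ characterizes Rademacher type $p$ (de Acosta (1981)). By Theorem 1.4, the SLLN for pairs characterizes the real line among nonzero Banach spaces. We do not obtain an exact criterion for nonsymmetric pairs or in higher dimensions.

We record three consequences. By the first, the sums can be matched whenever the individual terms can.

\begin{corollary}
Under the assumptions of Theorem 1.2, there is a coupling with $(S_n-T_n)/b_n\to0$ a.s.\ if and only if there is a coupling with $\PP(\sup_n|X_n-Y_n|/b_n<\infty)>0$.
\end{corollary}

The second compares all strong laws on the scale $b_n$ at once.

\begin{corollary}
Make the assumptions of Theorem 1.2. If \eqref{series} holds, then $\PP((S_n)\in E)=\PP((T_n)\in E)$ for every Borel set $E\subseteq\RR^\infty$ which is invariant under addition of sequences that are $o(b_n)$. If \eqref{series} fails, then these probabilities are $1$ and $0$ for some Borel set $E$ which is invariant under addition of sequences that are $O(b_n)$.
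\end{corollary}

The third is a Marcinkiewicz--Zygmund law with an explicit hypothesis.

\begin{corollary}
Let $0<p<2$ and let $\mu,\nu$ be symmetric laws on $\RR$ with $\int|x|^p(\sqrt{d\mu}-\sqrt{d\nu})^2<\infty$. Then $(S_n-T_n)/n^{1/p}\to0$ a.s.\ under some coupling.
\end{corollary}

\begin{remark}
Theorem 1.2 cannot be obtained by applying Theorem A to the differences $X_n-Y_n$. Let $X$ be symmetric with $\PP(|X|>x)=1/\log x$ for $x\ge e$, let $\nu$ be the law of $2X$, and let $b_n=n\exp(n^\theta)$ with $\theta>0$. Each walk is a.s.\ $o(b_n)$ only if $\theta>1$. A coupling in which the pairs $(X_n,Y_n)$ are independent can achieve $S_n-T_n=o(b_n)$ a.s.\ only if $\theta>1/2$. Yet some coupling achieves this exactly when $\theta>1/3$.
\end{remark}

The proofs rest on two tools. Section 2 contains a comparison inequality for two walks whose step laws are $r$-close, and Section 3 contains a coupling procedure for infinite sequences together with its converse. Theorems 1.1 and 1.2, the corollaries, and Remark 1.2 are proved in Section 4. Theorems 1.3 and 1.4 are proved in Section 5.

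\section{A comparison inequality for two random walks}

We use the following standard facts. The function $H$ is a metric, $H^2$ is jointly convex and subadditive over products, and $H$ does not increase when the same Markov kernel is applied to both laws. Moreover,
\begin{equation}\label{facts}
H^2\le d_{TV}\le\sqrt2\,H,\qquad 2H^2(P,Q)\le \mathrm{KL}(P|Q)\le\chi^2(P|Q).
\end{equation}
Here $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, KL is relative entropy, and $\chi^2(P|Q)=\int(dP/dQ-1)^2dQ$.

\begin{lemma}
For laws $P,Q,R$ on a separable Banach space and $r,s\ge0$,
\[
h_r(P,Q)=h_r(Q,P),\qquad h_{r+s}(P,R)\le h_r(P,Q)+h_s(Q,R).
\]
\end{lemma}

\noindent{\it Proof}~~If $P'$ is $r$-close to $P$, disintegration gives kernels $K$ and $K^*$ which move every point by at most $r$ and satisfy $P'=PK$ and $P=P'K^*$. Then $QK^*$ is $r$-close to $Q$ and $H(P,QK^*)\le H(P',Q)$. This proves symmetry. If $K'$ moves every point by at most $s$, then $PKK'$ is $(r+s)$-close to $P$, and
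\[
H(PKK',R)\le H(PKK',QK')+H(QK',R)\le H(PK,Q)+H(QK',R).
\]
Taking infima completes the proof.~$\Box$

\vskip 0.2cm

Write $h_r^*$ for the quantity \eqref{h} on $\RR^n$ equipped with the norm $\max_{k\le n}|x_1+\dots+x_k|$. Write $\alpha^n$ for the $n$-fold product of a law $\alpha$, and $\alpha+m$ for its translate by $m$. If $\alpha$ and $\beta$ are $r$-close laws on $\RR$ with distribution functions $F$ and $G$, put
\[
m(\alpha,\beta)=\int_{-\infty}^\infty(F(x)-G(x))\,dx.
\]
This equals $\EE(V-U)$ whenever $U$ and $V$ have laws $\alpha$ and $\beta$ and $V-U$ is bounded. It vanishes when both laws are symmetric.

The trivial bound for $H(\alpha^n,\beta^n)$ is $\sqrt n\,H(\alpha,\beta)$. The next theorem gains a factor of order $r/\varepsilon$ by moving the path by $\varepsilon$.

\begin{theorem}
Let $\alpha$ and $\beta$ be $r$-close laws on $\RR$, where $r>0$, and let $m=m(\alpha,\beta)$. For all $n\ge1$ and $\varepsilon>0$,
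\begin{equation}\label{key}
h_\varepsilon^*\big((\alpha+m)^n,\beta^n\big)\le160\,\frac r\varepsilon\,\sqrt n\,H(\alpha,\beta)+4\sqrt n\,e^{-\varepsilon/(96r)}I\{m\ne0\}.
\end{equation}
\end{theorem}

In the proof, each step is chosen with a bias that opposes the accumulated error. Feedback of this kind is familiar from online vector balancing; see Alweiss, Liu, and Sawhney (2021). Our bias is modeled on the drift of Brownian motion conditioned to stay in an interval; see Knight (1969). The essential point is that on the line a bias $\kappa$ costs only $O(\kappa^2H^2(\alpha,\beta))$ in entropy.

\vskip 0.2cm

\noindent{\it Proof}~~By scaling, assume that $r=1$. For $\varepsilon<4$, inequality \eqref{key} follows from the trivial bound if $m=0$, and its right side exceeds $1$ if $m\ne0$. So let $\varepsilon\ge4$, and let $\alpha\neq\beta$.

Let $(U,V)=(F^{-1}(\xi),G^{-1}(\xi))$ with $\xi$ uniform on $(0,1)$. Since $F(x-1)\le G(x)\le F(x+1)$, we have $|V-U|\le1$. Put $a=\EE|V-U|$, so that $|m|\le a\le1$ and $a>0$.

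Let $\gamma^-$ and $\gamma^+$ be the laws of $\min(U,V)$ and $\max(U,V)$, and put
\[
\gamma=\frac{\alpha+\beta}2=\frac{\gamma^-+\gamma^+}2,\qquad \gamma_\kappa=\gamma+\frac\kappa2(\gamma^--\gamma^+),\quad|\kappa|\le1.
\]
The signed measure $\gamma^--\gamma^+$ has distribution function $\max(F,G)-\min(F,G)=|F-G|$. The increments of $|F-G|$ are no larger in absolute value than those of $F-G$. Hence $|\gamma^--\gamma^+|\le|\alpha-\beta|$ as measures, and
\begin{equation}\label{cost}
\chi^2(\gamma_\kappa|\gamma)\le\frac{\kappa^2}2\int\frac{(d\alpha-d\beta)^2}{d\alpha+d\beta}\le2\kappa^2H^2(\alpha,\beta).
\end{equation}

Set $\omega=2\pi/\varepsilon$, and let $x_0\in(0,\varepsilon/4)$ solve $12\omega\tan(\omega x_0)=1$. Define
\[
\kappa(x)=12\omega\tan(\omega x)\ \mbox{ for }|x|\le x_0,\qquad\kappa(x)=\operatorname{sgn}x\ \mbox{ for }|x|>x_0.
\]
Let $(U_i,V_i)$ be independent copies of $(U,V)$, and let $\Delta_0=0$. At step $i$, put $\kappa_i=\kappa(\Delta_{i-1})$. Using fresh randomness, let $W_i=\min(U_i,V_i)$ with probability $(1+\kappa_i)/2$, and $W_i=\max(U_i,V_i)$ otherwise. Set
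\[
Z_i=W_i-U_i-m/2,\qquad\Delta_i=\Delta_{i-1}+Z_i.
\]
Let $\mathcal F_i$ be generated by all the variables used in the first $i$ steps. Given $\mathcal F_{i-1}$, the law of $W_i$ is $\gamma_{\kappa_i}$, and
\begin{equation}\label{mom}
|Z_i|\le2,\qquad\EE(Z_i|\mathcal F_{i-1})=-a\kappa_i/2,\qquad\EE(Z_i^2|\mathcal F_{i-1})\le2a+m^2/2\le3a.
\end{equation}

We first show that the bias is small on average. Let
\[
\Psi(x)=\frac1{12}\int_0^x\kappa(y)\,dy\ge0,\qquad g(x)=\omega^2+\frac{\kappa^2(x)}{144}.
\]
Away from $\pm x_0$ we have $0\le\Psi''\le g$ and $|g'|\le g/6$. Thus $g(x+z)\le2g(x)$ for $|z|\le2$, and for such $z$,
\[
\Psi(x+z)\le\Psi(x)+\kappa(x)z/12+g(x)z^2.
\]
Together with \eqref{mom}, this gives
\[
\EE\big(\Psi(\Delta_i)-\Psi(\Delta_{i-1})\,\big|\,\mathcal F_{i-1}\big)\le-\frac{a\kappa_i^2}{24}+3a\Big(\omega^2+\frac{\kappa_i^2}{144}\Big)=a\Big(3\omega^2-\frac{\kappa_i^2}{48}\Big).
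\]
Sum over $i$, use $\Psi(\Delta_n)\ge0=\Psi(\Delta_0)$, and divide by $a$. We obtain $\sum_{i\le n}\EE\kappa_i^2\le144n\omega^2$.

Let $P$ be the law of $(W_1,\dots,W_n)$. The chain rule and convexity of relative entropy, with \eqref{facts} and \eqref{cost}, yield
\[
2H^2(P,\gamma^n)\le\mathrm{KL}(P|\gamma^n)\le\sum_{i=1}^n\EE\,\mathrm{KL}(\gamma_{\kappa_i}|\gamma)\le288\,n\omega^2H^2(\alpha,\beta).
\]
That is,
\begin{equation}\label{HP}
H(P,\gamma^n)\le\frac{24\pi}\varepsilon\sqrt n\,H(\alpha,\beta).
\end{equation}

We next bound the probability of $D=\{\max_{i\le n}|\Delta_i|>\varepsilon/2\}$. If $m=0$, then $|Z_i|\le1$. In this case $Z_i\le0$ when $\Delta_{i-1}\ge x_0$, and $Z_i\ge0$ when $\Delta_{i-1}\le-x_0$. Hence $|\Delta_i|\le x_0+1\le\varepsilon/2$ for all $i$, and $\PP(D)=0$.

For general $m$, on $\{\Delta_{i-1}\ge x_0\}$ we have by \eqref{mom}
\[
\EE(e^{Z_i/12}|\mathcal F_{i-1})\le1-a/24+3a/144\le1.
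\]
So $e^{\Delta_i/12}$ is a supermartingale during each excursion into $[x_0,\infty)$. An excursion starts below $x_0+2$, and therefore exceeds $\varepsilon/2$ with conditional probability at most $e^{-(\varepsilon/4-2)/12}$. There are $n$ possible starting times, and negative excursions are treated alike. Thus in all cases
\[
\PP(D)\le3ne^{-\varepsilon/48}I\{m\ne0\}.
\]

On $D$, replace the whole vector $(W_i)$ by $(U_i+m/2)$. The resulting vector is always within $\varepsilon/2$ of $(U_i+m/2)$ in the path norm. By \eqref{facts}, its law is within Hellinger distance $\sqrt{\PP(D)}$ of $P$. Hence \eqref{HP} gives
\[
h_{\varepsilon/2}^*\big((\alpha+m/2)^n,\gamma^n\big)\le\frac{24\pi}\varepsilon\sqrt n\,H(\alpha,\beta)+\sqrt{3n}\,e^{-\varepsilon/96}I\{m\ne0\}.
\]
Interchanging $\alpha$ and $\beta$ gives the same bound with $\beta-m/2$ in place of $\alpha+m/2$. Lemma 2.1 and a translation by $m/2$ now prove \eqref{key}.~$\Box$

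\section{A coupling procedure and its converse}

Part (i) of the next theorem is known; it combines Kakutani's estimate with the maximal coupling of Goldstein (1979). Parts (ii) and (iii) use the minimax construction of tests between convex sets of laws, which goes back to Le Cam (1973) and Huber and Strassen (1973). Testing under bounded displacement of the observations was also studied by Barni and Tondi (2014).

\begin{theorem}
{\bf (i)} Let $P_k$ and $Q_k$ be laws on $\RR^{n_k}$ with $\sum_kH^2(P_k,Q_k)<\infty$. There are sequences $(U_k)$ and $(V_k)$, with laws $\bigotimes_kP_k$ and $\bigotimes_kQ_k$, such that a.s.\ $U_k=V_k$ for all large $k$.

{\bf (ii)} Let $\mu,\nu$ be laws on $\RR$ and let $r_i\ge0$. Under every coupling of the two walks,
\[
\PP\big(|X_i-Y_i|\le r_i\mbox{ for all }i\le n\big)\le\prod_{i=1}^n\big(1-h_{r_i+3}^2(\mu,\nu)\big).
\]

{\bf (iii)} If $\sum_ih_{r_i+3}^2(\mu,\nu)=\infty$, there are Borel sets $E,F\subseteq\RR^\infty$ with $\mu^\infty(E)=\nu^\infty(F)=1$ such that no $x\in E$ and $y\in F$ satisfy $|x_i-y_i|\le r_i$ for all $i$.
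\end{theorem}

\noindent{\it Proof}~~For Part (i), start with the two product measures and match their mass in stages. At stage $k$, project the two unmatched parts onto the coordinates $k,k+1,\dots$, and take the common part of these projections. Use it for the tails of both sequences. Complete each sequence by the conditional distribution, given the tail, under its own unmatched part.

The mass matched before stage $k$ has the same projection for the two sequences. Consequently, the mass left after stage $k$ equals
\[
d_{TV}\Big(\bigotimes_{l\ge k}P_l,\bigotimes_{l\ge k}Q_l\Big)\le\Big(2\sum_{l\ge k}H^2(P_l,Q_l)\Big)^{1/2}\to0.
\]
The sum of the matched parts is the required joint law.

For the other parts, we claim that for $r\ge0$ and $\eta>0$ there are positive bounded Borel functions $f,g$ such that
\begin{equation}\label{test}
f(x)g(y)\ge1\ \mbox{ if }|x-y|\le r,\qquad\big(\EE f(X)\,\EE g(Y)\big)^{1/2}\le1-h_{r+3}^2(\mu,\nu)+\eta.
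\end{equation}
Let $\bar\nu$ be the law of $\lfloor Y\rfloor$. Let $M$ consist of the laws of integer-valued variables $X'$ with $|X'-\lfloor X\rfloor|\le r+1$. This is a compact convex subset of $\ell_1(\mathbb Z)$, being a continuous affine image of a product of finite simplices. For $\lambda\in M$ and $\varphi:\mathbb Z\to(0,\infty)$ bounded away from $0$ and $\infty$, put
\[
\Lambda(\lambda,\varphi)=\frac12\int\varphi\,d\lambda+\frac12\int\frac1\varphi\,d\bar\nu.
\]
Pointwise minimization and truncation give $\inf_\varphi\Lambda(\lambda,\varphi)=1-H^2(\lambda,\bar\nu)$. By Lemma 2.1 this is at most $1-h_{r+3}^2(\mu,\nu)$.

The function $\Lambda$ is continuous and affine in $\lambda$, and convex in $\varphi$. By the minimax theorem of Fan (1953), $\max_\lambda\inf_\varphi\Lambda=\inf_\varphi\max_\lambda\Lambda$. Choose $\varphi$ with $\max_\lambda\Lambda(\lambda,\varphi)\le1-h_{r+3}^2(\mu,\nu)+\eta$, and set
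\[
f(x)=\max\{\varphi(z);~|z-\lfloor x\rfloor|\le r+1\},\qquad g(y)=1/\varphi(\lfloor y\rfloor).
\]
Since $\max_\lambda\int\varphi\,d\lambda=\EE f(X)$, claim \eqref{test} follows.

Let $f_i,g_i$ satisfy \eqref{test} with $r_i$ and $\eta_i$. The indicator of the event in Part (ii) is at most $(\prod_if_i(X_i))^{1/2}(\prod_ig_i(Y_i))^{1/2}$. Apply the Cauchy--Schwarz inequality, use independence within each sequence, and let $\eta_i\to0$. This proves Part (ii).

For Part (iii), take $\eta_i=2^{-i}$. Let $E$ and $F$ be the sets on which the sequences
\[
\prod_{i\le n}\frac{f_i(x_i)}{\EE f_i(X)}\qquad\mbox{and}\qquad\prod_{i\le n}\frac{g_i(y_i)}{\EE g_i(Y)},\qquad n\ge1,
\]
are bounded. These are nonnegative martingales under $\mu^\infty$ and $\nu^\infty$, respectively, so both sets have full measure. If $|x_i-y_i|\le r_i$ for all $i$, then the product of the two sequences tends to infinity by \eqref{test}.~$\Box$

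\section{Proofs of Theorems 1.1 and 1.2}

From now on we assume \eqref{b} and abbreviate $h_r(\mu,\nu)$ to $h_r$. Two lemmas are needed.

\begin{lemma}
Neither the condition $\sum_nh_{tb_n}^2<\infty$ nor the condition $nh_{tb_n}^2\to0$ depends on $t>0$.
\end{lemma}

\noindent{\it Proof}~~Positive multiples of $b_n$ satisfy \eqref{b}, so it is enough to compare $1$ with $t>1$. For an integer $L\ge t^p$ we have $b_n\le tb_n\le b_{Ln}$, whence $h_{b_{Ln}}\le h_{tb_n}\le h_{b_n}$. Both assertions follow because $h_{b_n}$ is nonincreasing.~$\Box$

\vskip 0.2cm

Define $s>0$ by $1/p=1/2+2s$, and put
\[
r_j=b_{2^j},\qquad d_j=2^{j/2}h_{r_j}+2^{-j},\qquad u_k=\sum_{j=0}^k2^{-s(k-j)}d_j.
\]
If $nh_{b_n}^2\to0$, then $d_j\to0$ and $u_k\to0$. If \eqref{series} holds, then $\sum_jd_j^2<\infty$ by condensation, and $\sum_ku_k^2<\infty$ by Young's inequality.

\begin{lemma}
There is a constant $C$, depending only on $p$, with the following properties for $n=2^k$, $k\ge1$.

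{\bf (i)} If $\mu$ and $\nu$ are symmetric, then $h_{r_k}^*(\mu^n,\nu^n)\le Cu_k$.

{\bf (ii)} For arbitrary $\mu$ and $\nu$, there is $m_k\in\RR$ such that $h_{Ckr_k}^*((\mu+m_k)^n,\nu^n)\le Cu_k$.
\end{lemma}

\noindent{\it Proof}~~Choose laws $\mu_j$ which are $r_j$-close to $\mu$ and satisfy $H(\mu_j,\nu)\le2^{-j/2}d_j$. Since $d_0\ge1$, we may take $\mu_0=\mu$. Put $m_j=m(\mu,\mu_j)$. In the symmetric case, replace $\mu_j$ by its average with its reflection. This preserves both properties and makes $m_j=0$.

The laws $\mu_{j-1}$ and $\mu_j$ are $2r_j$-close, $m(\mu_{j-1},\mu_j)=m_j-m_{j-1}$, and
\[
\sqrt n\,H(\mu_{j-1},\mu_j)\le2^{(k-j)/2}(\sqrt2\,d_{j-1}+d_j).
\]
Let $K\ge1$ and $\varepsilon_j=K(1-2^{-s})2^{-s(k-j)}r_k$ for $1\le j\le k$. Then $\sum_j\varepsilon_j\le Kr_k$. By \eqref{b},
\[
\frac{2r_j}{\varepsilon_j}\le\frac{C_1}K\,2^{-(1/2+s)(k-j)},\qquad C_1=\frac2{1-2^{-s}}.
\]
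Apply Theorem 2.1 with $\varepsilon_j$ to each pair $\mu_{j-1},\mu_j$. After translation, these bounds join the successive laws $\mu_j+(m_k-m_j)$, $0\le j\le k$. Also $H(\mu_k^n,\nu^n)\le d_k$. Lemma 2.1 therefore gives
\[
h_{Kr_k}^*\big((\mu+m_k)^n,\nu^n\big)\le C_2u_k+4k2^{k/2}e^{-K/(96C_1)},
\]
where $C_2$ depends only on $p$. In the symmetric case the last term is absent, and we take $K=1$. In general we take $K=Ck$, with $C$ so large that the last term is at most $2^{-k}\le u_k$.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem 1.1}~~Suppose that $nh_{b_n}^2\to0$, and fix $t>0$. Lemmas 4.1 and 4.2(i), applied to the sequence $tb_n/2$, give $h^*_{tr_k/2}(\mu^{2^k},\nu^{2^k})\to0$. By \eqref{facts} and maximal coupling, blocks of length $2^k$ can be coupled so that all their partial sums differ by at most $tr_k/2$, with probability tending to one. For $2^k\le n<2^{k+1}$, use two independent such blocks. Since $r_k\le b_n$, it follows that $\pi_n(t)\to0$.

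Conversely, if $\max_{k\le n}|S_k-T_k|\le tb_n$, then $|X_i-Y_i|\le2tb_n$ for all $i\le n$. By Theorem 3.1(ii),
\[
\pi_n(t)\ge1-\exp\big(-nh_{2tb_n+3}^2\big).
\]
Since $2tb_n+3=O(b_n)$, Part (ii) follows from Lemma 4.1.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem 1.2}~~Suppose that \eqref{series} holds. Lemmas 4.1 and 4.2(i), applied to $\eta b_n$, show that
\begin{equation}\label{blocks}
\sum_{k\ge1}\big(h_{\eta r_k}^*(\mu^{2^k},\nu^{2^k})\big)^2<\infty\qquad\mbox{for every }\eta>0.
\end{equation}
Thus the series still converges when $\eta$ is replaced by a positive sequence $\eta_k$ tending to zero sufficiently slowly.

Independently for each $k\ge1$, modify the block $(X_i)_{2^k\le i<2^{k+1}}$ to a block $(X_i')$ whose partial sums differ from the original ones by at most $\eta_kr_k$. By the preceding paragraph, this can be done so that the laws $P_k$ of the new blocks satisfy $\sum_kH^2(P_k,\nu^{2^k})<\infty$. Put $X_1'=X_1$. For $2^k\le n<2^{k+1}$,
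\[
\frac1{b_n}\Big|S_n-\sum_{i=1}^nX_i'\Big|\le\sum_{l=1}^k\eta_l\frac{r_l}{r_k}\le\sum_{l=1}^k\eta_l2^{-(k-l)/p}\to0.
\]
By Theorem 3.1(i) and disintegration, we can extend the probability space to carry an i.i.d.\ sequence $(Y_i)$ with law $\nu$ such that a.s.\ $Y_i=X_i'$ for all large $i$. Then $T_n-\sum_{i\le n}X_i'$ is eventually constant. This proves Part (i).

Now suppose that \eqref{series} fails. By Lemma 4.1, $\sum_nh_{Kb_n+3}^2=\infty$ for every integer $K\ge1$. Theorem 3.1(ii) then shows that, under every coupling,
\begin{equation}\label{terms}
\sup_n|X_n-Y_n|/b_n=\infty\quad\mbox{a.s.}
\end{equation}
Symmetry was not used here. Since $b_n$ is increasing, Part (ii) follows by taking differences.~$\Box$

\vskip 0.3cm

\noindent{\it Proofs of Corollaries 1.1--1.3}~~Corollary 1.1 follows from Theorem 1.2(i) and \eqref{terms}. The first half of Corollary 1.2 follows from Theorem 1.2(i).

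For its second half, let $E_K,F_K$ be given by Theorem 3.1(iii) with radii $Kb_i$, $K=1,2,\dots$. Choose a $\sigma$-compact set $E_0\subseteq\bigcap_KE_K$ with $\mu^\infty(E_0)=1$. Let $E$ consist of all sequences $(x_1+\dots+x_n+z_n)_{n\ge1}$ with $x\in E_0$ and $z_n=O(b_n)$. This set is $\sigma$-compact in the product topology, has the required invariance, and contains $(S_n)$ a.s. It does not contain $(T_n)$ when $(Y_i)\in\bigcap_KF_K$.

For Corollary 1.3, let $r$ be so large that $I=[-r,r]$ has measure at least $1/2$ under both laws. Put $D_r=\int_{I^c}(\sqrt{d\mu}-\sqrt{d\nu})^2$. The Cauchy--Schwarz inequality on $I^c$ gives $|\mu(I)-\nu(I)|\le2\sqrt{D_r}$. The law which agrees with $\mu$ on $I^c$ and is proportional to $\nu$ on $I$ is $2r$-close to $\mu$. Hence
\begin{equation}\label{moment}
h_{2r}^2\le\tfrac12D_r+\tfrac12\big(\sqrt{\mu(I)}-\sqrt{\nu(I)}\big)^2\le2D_r.
\end{equation}
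Summing over $r=n^{1/p}/2$ gives \eqref{series}.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Remark 1.2}~~Here
\[
D_r=\int_r^\infty\Big(\frac1{\log(x/2)}-\frac1{\log x}\Big)^2\frac{dx}x=O\big((\log r)^{-3}\big).
\]
If $|X'-X|\le r$ and $r$ is large, then $\PP(|X'|>4r)\le1/\log(3r)$, whereas $\PP(|Y|>4r)=1/\log(2r)$. So $2h_r^2\ge((\log2r)^{-1/2}-(\log3r)^{-1/2})^2$. With \eqref{moment}, this shows that $h_r^2$ has exact order $(\log r)^{-3}$. Thus \eqref{series} means $\theta>1/3$.

Under any joint law, $\PP(|X-Y|>r)\ge1/\log(2r)-1/\log(3r)$, which has order $(\log r)^{-2}$. The Borel--Cantelli lemma gives the assertion about independent pairs, and Theorem A gives the one about each walk.~$\Box$

\section{Proofs of Theorems 1.3 and 1.4}

\noindent{\it Proof of Theorem 1.3(i) and (ii)}~~If \eqref{series} holds, Lemmas 4.1 and 4.2(ii) give, in place of \eqref{blocks},
\[
\sum_{k\ge1}\inf_{m\in\RR}\big(h_{\eta kr_k}^*((\mu+m)^{2^k},\nu^{2^k})\big)^2<\infty\qquad\mbox{for every }\eta>0.
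\]
Choose $\eta_k\to0$ as before, and add a suitable constant to all the steps in the $k$th block. The construction in the proof of Theorem 1.2 then has error at most $\sum_{l\le k}\eta_llr_l=o(kr_k)$ for $2^k\le n<2^{k+1}$. This proves Part (i), with $-c_n$ equal to the sum of the first $n$ added constants.

For Part (ii), suppose that the event $\{|S_n-T_n-c_n|\le Kb_n\mbox{ for all }n\}$ has positive probability. Put $c_0=0$. On this event, $|X_n-Y_n-(c_n-c_{n-1})|\le2Kb_n$. The variables $X_n-Y_n$ are uniformly tight, so $|c_n-c_{n-1}|\le2Kb_n+O(1)$. Hence $X_n-Y_n=O(b_n)$ on the event, contrary to \eqref{terms}.~$\Box$

\vskip 0.3cm

The two counterexamples have a common framework. Let $b_n=n^{1/p}$, and let $\tau$ have density $\cos^2(\pi t/2)$ on $[-1,1]$. The square root of this density has a derivative with squared $L^2$ norm $\pi^2/4$. Therefore
\begin{equation}\label{shift}
H^2\big(\mbox{law of }L\tau,\ \mbox{law of }L\tau+r\big)\le\frac{\pi^2r^2}{8L^2}\le\frac{2r^2}{L^2}.
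\end{equation}
We choose integers $1=n_0<n_1<n_2<\cdots$ inductively and put $\rho_k=2^{-k}n_k^{1/p}$. The laws $\mu$ and $\nu$ will be mixtures with the same weights, and their components will be grouped into {\it stages}. In stage $k$, corresponding components will be $\rho_k$-close, and the weighted sum of their squared Hellinger distances will be at most $2k/n_k$. Moving all stages with $\rho_k\le r$ and using convexity, we get $h_r^2\le\sum_{k:\rho_k>r}2k/n_k$. Thus
\[
\sum_nh_{b_n}^2\le\sum_k\frac{2k}{n_k}\rho_k^p=\sum_k2k\,2^{-kp}<\infty,
\]
and \eqref{series} will hold in both examples.

\vskip 0.3cm

\noindent{\it Proof of Theorem 1.3(iii)}~~Given the earlier stages, put $q=q_k=2^{-k-1}/(kn_{k-1})$. Write $n=n_k$, to be chosen large, and set
\[
r=\rho_k,\qquad L=r\sqrt{nq/k},\qquad\varepsilon=k\max_{i\le n}b_i\ell_i.
\]
For fixed $k$ we have $1\le\varepsilon/r=o(\log n)$ as $n\to\infty$. Stage $k$ has one component, of weight $q$. It is the law of $L(2+\tau)$ for $\mu$, and the law of $L(2+\tau)+r$ for $\nu$. All mass not used in any stage is placed at $0$. By \eqref{shift}, this fits the framework. For large $n$, both components lie in $[L,4L]$, beyond all earlier stages, and $L>8\varepsilon$.

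It suffices to show that, when $n$ is large enough, the event
\[
G_k=\Big\{\max_{i\le n}|S_i-T_i-c_i|\le\varepsilon\Big\}
\]
has probability at most $515/k$ for every coupling and all constants $c_i$. Indeed, $G_k$ contains the event $\{\sup_i|S_i-T_i-c_i|/(b_i\ell_i)\le k\}$.

Let $S_i'$ and $T_i'$ be the sums of the steps from stage $k$ alone. The probability that either walk takes a step from a later stage by time $n$ is at most $2/k$. The steps from earlier stages are bounded, and $\varepsilon/\sqrt n\to\infty$. By Kolmogorov's inequality, their centered partial sums stay within $\varepsilon/2$ of zero with probability tending to one. So for large $n$ there are constants $c_i'$, with $c_0'=0$, such that
\[
\PP(G_k)\le\PP(G')+3/k,\qquad G'=\Big\{\max_{i\le n}|S_i'-T_i'-c_i'|\le2\varepsilon\Big\}.
\]

Suppose that $\PP(G')>512/k$. At any given time, both primed walks stand still with probability at least $1-2q$. This event meets $G'$, so $|c_i'-c_{i-1}'|\le4\varepsilon$ for all $i\le n$. Since $L>8\varepsilon$, the two primed walks jump at the same times on $G'$.

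Divide $\{1,\dots,n\}$ into intervals of length $w=\lceil16\varepsilon/(qr)\rceil=o(\log n)$ and a shorter remainder. Call an interval bad if the increment of $c'$ over it exceeds $4\varepsilon$ in absolute value. On $G'$, every bad interval contains a jump of $S'$. But the intervals are free of such jumps independently, each with probability $(1-q)^w=n^{-o(1)}$. Hence, for large $n$, there are at most $n^{1/4}$ bad intervals. It follows that on $G'$,
\[
|S_n'-T_n'|\le2\varepsilon+4\varepsilon n/w+4\varepsilon w(n^{1/4}+1)\le nqr/2.
\]
On the other hand, $\EE T_n'-\EE S_n'=nqr$, and each of $S_n',T_n'$ has variance at most $16nqL^2=16(nqr)^2/k$. Chebyshev's inequality gives $\PP(G')\le512/k$, a contradiction. None of the requirements on $n$ depends on the coupling, the constants $c_i$, or the later stages.~$\Box$

\vskip 0.3cm

\noindent{\it Proof of Theorem 1.4}~~By a linear embedding, it is enough to treat $\RR^2$ with the maximum norm. The steps will lie on zigzag curves, and $\nu$ will be obtained by sliding $\mu$ along them. The slide is then detected simultaneously on many time scales.

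Each step has a {\it level} $j\ge1$, chosen with probability $q_j=2^{-j}$. Divide the levels into consecutive groups $\mathcal J_k$ of size $8^k$, $k\ge1$. Stage $k$ consists of the levels in $\mathcal J_k$. At this stage write
\[
n=n_k,\qquad J=8^k,\qquad r=\rho_k,\qquad\varepsilon=kn^{1/p}.
\]
For $j\in\mathcal J_k$, put
\[
w_j=2^{j-3},\qquad L_j=r\sqrt{nq_jJ/k},\qquad A_j=kw_jB_j\varepsilon/r,
\]
where $B_j=\varepsilon$ for the first level of $\mathcal J_k$, and $B_j=A_{j-1}$ for the others. The ratios $A_j/r$ and $B_j/r$ do not depend on $n$.

Let $g_j(t)=\operatorname{dist}(t,2A_j\mathbb Z)$. This function has slopes $\pm1$ and corners at the multiples of $A_j$. A step of level $j$ is
\[
\sigma\cdot\big(g_j(t),\,o_j+t\big),
\]
where $\sigma$ is an independent symmetric sign, $t=L_j\tau$ under $\mu$, and $t=L_j\tau+r$ under $\nu$. Choose the offset $o_j$ so that the range of $o_j+t$ lies more than $2\varepsilon$ above $0$ and above the corresponding ranges of all lower levels. Both laws are symmetric. Since $\sum_{j\in\mathcal J_k}2q_jr^2/L_j^2=2k/n$, they fit the framework.

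Fix $k\ge2$. Take $n$ so large that $\varepsilon$ exceeds all the $A_j$ of earlier stages, and $L_j\ge\max(A_j,2\varepsilon)$ for $j\in\mathcal J_k$. Then a step of level below $j\in\mathcal J_k$ has first coordinate at most $B_j$ in absolute value. We show that, for $n$ large enough and every coupling,
\begin{equation}\label{goal}
\PP(G_k)\le C/k+Ck2^{-k/2},\qquad G_k=\Big\{\max_{i\le n}\|S_i-T_i\|\le\varepsilon\Big\},
\end{equation}
with an absolute constant $C$. Since $G_k$ contains $\{\sup_i\|S_i-T_i\|/b_i\le k\}$, this proves the theorem.

For $j\in\mathcal J_k$, let $I_j$ be the set of $i\in(w_j,n-w_j]$ such that $X_i$ has level $j$ and $X_{i+l}$ has level below $j$ for $0<|l|<w_j$. For every $i$ in this range, $q_j/2\le\PP(i\in I_j)\le q_j$. Let $x_i$ be the first coordinate of $X_i$, and let $\sigma_i,t_i$ be its parameters. For $i\in I_j$ put $s_i=\sigma_ig_j'(t_i)$. Given the levels, the $s_i$ are independent symmetric signs. Define
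\begin{equation}\label{stat}
Z(X)=\frac1J\sum_{j\in\mathcal J_k}\frac1{nq_j}\sum_{i\in I_j}\Big[t_i+s_i\sum_{0<|l|<w_j}\Big(1-\frac{|l|}{w_j}\Big)x_{i+l}\Big].
\end{equation}
Define $Z(Y)$ in the same way from the corresponding quantities $I_j',y_i,t_i',s_i'$.

We first show that this statistic separates the walks. Given the respective levels, $Z(X)$ has mean $0$, while $Z(Y)$ has mean $(r/J)\sum_j|I_j'|/(nq_j)$. By the WLLN for finitely dependent variables, the latter is at least $r/3$ with probability tending to one as $n\to\infty$.

For either walk, the first terms in the brackets contribute a fluctuation with mean square at most
\[
\frac1{J^2}\sum_{j\in\mathcal J_k}\frac{L_j^2}{nq_j}=\frac{r^2}k.
\]
For fixed $j$, the second terms are orthogonal, because each sign $\sigma_i$ with $i\in I_j$ occurs in only one of them. Their total contribution has $L^2$ norm at most $\max_jw_jB_j/\sqrt{nq_j}$, which is $o(r)$ as $n\to\infty$. By Chebyshev's inequality, for large $n$,
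\begin{equation}\label{separate}
\PP\big(Z(Y)-Z(X)<r/4\big)\le C/k.
\end{equation}
This choice of $n$ depends neither on the coupling nor on the later stages.

We now estimate $Z(Y)-Z(X)$ on $G_k$. There $\|X_i-Y_i\|\le2\varepsilon$ for $i\le n$. By the choice of offsets, $I_j=I_j'$, and for $i\in I_j$ the two steps have the same sign $\sigma_i$ and satisfy $|t_i-t_i'|\le2\varepsilon$. Let $e_m$ be the first coordinate of $T_m-S_m$, so that $|e_m|\le\varepsilon$.

If $t_i$ is more than $2\varepsilon$ from every corner of $g_j$, then $s_i'=s_i$ and $t_i'-t_i=s_i(y_i-x_i)$. In this case the difference of the two brackets in \eqref{stat} equals
\begin{equation}\label{parts}
s_i\sum_{|l|<w_j}\Big(1-\frac{|l|}{w_j}\Big)(e_{i+l}-e_{i+l-1})=\frac{s_i}{w_j}\Big(\sum_{m=i}^{i+w_j-1}e_m-\sum_{m=i-w_j}^{i-1}e_m\Big).
\end{equation}
Otherwise it differs from \eqref{parts} by at most $4\varepsilon+2w_jB_j\le6w_jB_j$. Given the levels, the density of $t_i$ is at most $1/L_j$, so the probability that $t_i$ is within $2\varepsilon$ of a corner is at most $20\varepsilon/A_j$. By the definition of $A_j$, the total contribution of these errors is bounded by a nonnegative random variable $R$ with $\EE R\le120r/k$.

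Since $q_jw_j=1/8$, we conclude that on $G_k$,
\[
|Z(Y)-Z(X)|\le R+\varepsilon\sum_{m=1}^n|K_m|,\qquad K_m=\frac8{Jn}\sum_{j\in\mathcal J_k}\ \sum_{\substack{i\in I_j\\ i-w_j\le m<i+w_j}}\pm s_i,
\]
where the sign is $+$ if $m\ge i$ and $-$ otherwise. The expected number of terms in $K_m$ is at most $\sum_j2w_jq_j=J/4$. By conditional independence of the $s_i$, $\EE|K_m|\le4/(n\sqrt J)$. Therefore
\[
\EE\big(|Z(Y)-Z(X)|\,I_{G_k}\big)\le\frac{120r}k+\frac{4\varepsilon}{\sqrt J}=r\Big(\frac{120}k+4k2^{-k/2}\Big).
\]
Markov's inequality and \eqref{separate} now give \eqref{goal}.~$\Box$

\vskip 0.5cm

\noindent{\bf References}

\begin{enumerate}

\item Alweiss, R., Liu, Y. P., Sawhney, M.: Discrepancy minimization via a self-balancing walk. Proc. 53rd ACM Symposium on Theory of Computing, 14--20 (2021).

\item Barni, M., Tondi, B.: Source distinguishability under distortion-limited attack: an optimal transport perspective. arXiv:1407.3704 (2014).

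\item de Acosta, A.: Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. Ann. Probab. {\bf 9}, 157--161 (1981).

\item Fan, K.: Minimax theorems. Proc. Nat. Acad. Sci. U.S.A. {\bf 39}, 42--47 (1953).

\item Feller, W.: A limit theorem for random variables with infinite moments. Amer. J. Math. {\bf 68}, 257--262 (1946).

\item Goldstein, S.: Maximal coupling. Z. Wahrsch. Verw. Gebiete {\bf 46}, 193--204 (1979).

\item Gonz\'alez C\'azares, J., Kramer-Bang, D., Mijatovi\'c, A.: Asymptotically optimal Wasserstein couplings for the small-time stable domain of attraction. arXiv:2411.03609 (2024).

\item Huber, P. J., Strassen, V.: Minimax tests and the Neyman--Pearson lemma for capacities. Ann. Statist. {\bf 1}, 251--263 (1973).

\item Kakutani, S.: On equivalence of infinite product measures. Ann. of Math. {\bf 49}, 214--224 (1948).

\item Knight, F. B.: Brownian local times and taboo processes. Trans. Amer. Math. Soc. {\bf 143}, 173--185 (1969).

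\item Koml\'os, J., Major, P., Tusn\'ady, G.: An approximation of partial sums of independent RV's, and the sample DF. II. Z. Wahrsch. Verw. Gebiete {\bf 34}, 33--58 (1976).

\item Le Cam, L.: Convergence of estimates under dimensionality restrictions. Ann. Statist. {\bf 1}, 38--53 (1973).

\item Li, D., Liang, H.-Y.: A comparison theorem for the law of large numbers in Banach spaces. arXiv:1506.07596 (2015).

\item Li, D., Liang, H.-Y., Rosalsky, A.: An extension of Feller's strong law of large numbers. arXiv:1703.08512 (2017).

\item Liero, M., Mielke, A., Savar\'e, G.: Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. Invent. Math. {\bf 211}, 969--1117 (2018).

\item Major, P.: The approximation of partial sums of independent RV's. Z. Wahrsch. Verw. Gebiete {\bf 35}, 213--220 (1976).

\item Stout, W.: Almost sure invariance principles when $EX_1^2=\infty$. Z. Wahrsch. Verw. Gebiete {\bf 49}, 23--32 (1979).

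\end{enumerate}

\end{document}
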